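# Why Do Preconditioned Iterates Converge? A Worst-Case Finite-Length Theory for Descent Methods on Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that preconditioned descent with an Armijo line search converges to a single minimizer, along a path of finite length, on every differentiable convex function on $\mathbb R^d$ that has a minimizer. The preconditioners need only have bounded condition number and may otherwise change arbitrarily. Earlier general results require either a summability condition on the changes of the metric or a Kurdyka–Łojasiewicz (KL) inequality, which convex functions can fail. More generally, we show that convexity can replace the KL property in the abstract convergence theorem of Attouch, Bolte and Svaiter. This gives convergence of the iterates for cyclic block proximal gradient methods, steepest descent in any norm, and full-batch RMSProp and Adam with small learning rates. The proof rests on a new geometric fact: a path that follows nested convex sets by nearly shortest steps has bounded length. We also show that the result fails in Hilbert space, even for preconditioners arbitrarily close to the identity.

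## 1. Introduction

We study the convex problem
$$\min_{x\in\mathbb R^d} f(x),\qquad X_*:=\operatorname{argmin} f\neq\emptyset .$$
Gradient descent with a small step on a smooth convex function never increases the distance to any minimizer. This property, Fejér monotonicity, implies that the iterates converge to one point of $X_*$.

Many practical methods instead use the update
$$x_{k+1}=x_k-D_k\nabla f(x_k),\tag{1}$$
where $D_k$ is symmetric positive definite and changes with $k$. Under standard spectral bounds the function values still converge. The iterates are harder to control, because each step is Fejér monotone in a different metric. They could conceivably drift along $X_*$ forever.

Two theories exclude such drift. The first assumes $D_{k+1}^{-1}\preceq(1+\zeta_k)D_k^{-1}$ with $\sum_k\zeta_k<\infty$ (Combettes & Vũ, 2013). This fails for a method that merely alternates between two matrices. The second allows arbitrary changes but assumes analyticity or the KL inequality (Absil et al., 2005; Attouch et al., 2013). Smooth convex functions can violate that inequality even in the plane (Bolte et al., 2010). The two theories leave a basic question open:

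*Does convexity alone make the iterates converge when the preconditioner is well conditioned but otherwise arbitrary?*

Our starting point is an idea of Fang, Demmel and Lavaei (2026), who study gradient-norm complexity in nonconvex stochastic optimization. They treat $D_k$ as a worst-case matrix and normalize the step. All dependence on $D_k$ then reduces to one angle bound, valid on every sample path. We apply this reduction to the trajectory. For convex $f$, it says that an Armijo step is at most a constant times longer than the shortest step to the next sublevel set. That statement no longer involves a changing metric, and it leads to a separation:

- *In finite dimension the iterates converge*, for every finite bound on the condition number.
- *In infinite dimension they may be unbounded*, for every bound larger than one.

We make three contributions.

1. We bound the length of preconditioned descent by a constant times $\operatorname{dist}(x_0,X_*)$. The constant does not depend on $f$ (Theorem 4.3).
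2. We prove convex counterparts of the convergence theorems of Absil et al. and Attouch et al., with no KL or error-bound assumption (Theorems 4.4 and 4.5).
3. We prove the underlying length bound for nested convex sets, with constants independent of the norm (Theorem 4.8).

### 1.1 Related work

**Fejér monotonicity** gives convergence of steepest descent with inexact line searches (Burachik et al., 1995). Its variable-metric form (Combettes & Vũ, 2013) underlies results for forward–backward methods (Salzo, 2017) and AdaGrad (Traoré & Pauwels, 2021). These arguments need summable control of the changes in the metric.

**KL inequalities and error bounds** give convergence of abstract descent schemes (Absil et al., 2005; Attouch et al., 2013) and block methods (Luo & Tseng, 1992; Bolte et al., 2014). They are also used for Adam-type methods (Barakat & Bianchi, 2020). For general smooth convex objectives, Beck and Tetruashvili (2013) bound the function values of cyclic block descent. Bolte and Pauwels (2022) construct smooth convex functions on which exact line search and exact block minimization fail to converge.

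**Self-contracted curves** explain why bounded Euclidean gradient curves of convex functions have finite length (Manselli & Pucci, 1991; Daniilidis et al., 2015). Böhm and Daniilidis (2022) treat fixed-metric algorithms. Stepanov and Teplitskaya (2017) treat curves that are self-contracted in an arbitrary norm. Daniilidis et al. (2019) allow a defect $\lambda<1/d$ in the self-contraction inequality. Preconditioned paths need not be close to self-contracted, as Example 5.2 shows. We borrow the mean-width potential from this literature. Treating thin directions separately is familiar from nested convex body chasing (Argue et al., 2019), where the algorithm chooses its points; here an adversary chooses them.

To our knowledge, Theorems 4.3–4.5 and 4.8 are new.

**Notation.** The norm is Euclidean unless stated otherwise, and $\|\cdot\|_*$ is the dual norm. Distances are measured in the norm in use. We write $t_+=\max\{t,0\}$ and $g_k=\nabla f(x_k)$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

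## 2. Preconditioned Descent Methods

Besides line-search versions of (1), our results cover the following families. In each, $f$ is convex and $L$-smooth.

**Preconditioned momentum methods** take $\theta\in[0,1)$ and update
$$m_k=\theta m_{k-1}+(1-\theta)g_k,\qquad x_{k+1}=x_k-D_km_k .\tag{2}$$
This is the rule of Fang et al. (2026) with exact gradients and with the learning rate absorbed into $D_k$. We require $m_DI\preceq D_k\preceq M_DI$, where $0<m_D\le M_D<(1-\theta)/(2L)$.

**RMSProp and Adam** use (2) with
$$D_k=\eta\operatorname{diag}(v_k+\epsilon_0)^{-1/2},\qquad v_k=\beta v_{k-1}+(1-\beta)g_k^2,$$
where the square is entrywise, $v_{-1}=0$, $\beta\in[0,1)$ and $\epsilon_0>0$. We require $0<\eta/\sqrt{\epsilon_0}<(1-\theta)/(2L)$.

**Cyclic block proximal gradient methods** minimize $F(x)=f(x)+\sum_{i=1}^ph_i(x^i)$, where each $h_i$ is proper, closed and convex. Starting in the domain of $F$, each cycle visits every block once, in any order. At the current point $y$, block $i$ is replaced by
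$$\operatorname*{argmin}_u\ h_i(u)+\langle\nabla_if(y),u-y^i\rangle+\tfrac12\langle u-y^i,B_{k,i}(u-y^i)\rangle .\tag{3}$$
We require $(L_i/2+a)I\preceq B_{k,i}\preceq MI$, where $L_i$ is the smoothness constant in block $i$ and $a>0$. The case $p=1$ is variable-metric forward–backward splitting. The case of scalar blocks with $h_i=0$ and $B_{k,i}=L_i>0$ is cyclic coordinate gradient descent.

**Steepest descent in an arbitrary norm** takes
$$x_{k+1}-x_k\in\operatorname*{argmin}_u\ \langle g_k,u\rangle+\tfrac L2\|u\|^2,\tag{4}$$
with smoothness measured in that norm. The $\ell_1$, $\ell_\infty$ and spectral norms give greedy coordinate descent, sign descent and spectral descent.

## 3. Takeaway: Nearly Shortest Steps

This section explains the proof informally.

**Shortest steps.** Read a descent path backwards, so that the convex hull of the visited points grows. A Euclidean gradient curve always sits at a sharp corner of this hull. Each move therefore raises the support function in a fixed fraction of all directions, and the mean width pays for the length.

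**Nearly shortest steps.** A preconditioned step still leaves the hull by a fixed fraction of its length. However, it may raise the support function in very few directions. We therefore group steps into windows. While the directions that can be raised form a set of small volume, that set is convex and hence thin, so the problem has effectively lost a dimension. Induction then gives a large gain in one direction. Once the set has large volume, concavity spreads this gain over many directions, and the mean width pays for the whole window.

## 4. Convexity Ensures Convergence

> **Algorithm 1: Normalized preconditioned descent**
>
> **Input:** $x_0\in\mathbb R^d$, $c\in(0,1)$, $\bar\eta>0$. For $k=0,1,\dots$:
>
> 1. If $g_k=0$, remain at $x_k$ from now on.
> 2. Choose $D_k$ and set $u_k=D_kg_k/\|D_kg_k\|$.
> 3. Set $x_{k+1}=x_k-\eta_ku_k$, where $\eta_k$ is the largest of $\bar\eta,\bar\eta/2,\bar\eta/4,\dots$ satisfying
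> $$f(x_k)-f(x_{k+1})\ge c\,\langle g_k,x_k-x_{k+1}\rangle .\tag{5}$$

**Assumption 4.1.** The function $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, and $X_*\ne\emptyset$.

**Assumption 4.2.** Each $D_k$ is symmetric positive definite with condition number at most $\kappa_D$.

The set $X_*$ may be unbounded. The matrices may have any scale and may depend on anything, including randomness, since all conclusions hold path by path.

For $\gamma\in(0,1]$, define $\Gamma_0(\gamma)=1/\gamma$ and
$$\Gamma_d(\gamma)=G+2(6d^2)^d(2G)^{2d+1},\qquad G=\Gamma_{d-1}(\gamma/2).\tag{6}$$
With $\Gamma=\Gamma_d(\gamma)$, also set
$$\Lambda_d(\gamma)=(2\Gamma)^{(1+4\Gamma)^d+2}.$$
For fixed $d$, both $\Gamma_d$ and $\log\Lambda_d$ are bounded by polynomials in $1/\gamma$. The proofs for this section are in Appendices A–C.

### 4.1 When the steps satisfy an angle condition

**Theorem 4.3.** *Under Assumptions 4.1 and 4.2, the iterates of Algorithm 1 converge to a point of $X_*$. For every $k$,*
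$$\sum_{j\ge k}\|x_{j+1}-x_j\|\le\Lambda_d\big(c/\sqrt{\kappa_D}\big)\operatorname{dist}(x_k,X_*).$$
*The length bound holds for any step lengths $\eta_k\geq0$ satisfying (5).*

Thus every rate for $\operatorname{dist}(x_k,X_*)$ is also a rate for the distance to the limit. The length bound is a special case of the next theorem, which uses the descent condition of Absil et al. (2005).

**Theorem 4.4.** *Let Assumption 4.1 hold. Fix any norm and $\gamma\in(0,1]$.*

*(a) Suppose that $x_{k+1}=x_k$ whenever $g_k=0$, and that*
$$f(x_k)-f(x_{k+1})\ge\gamma\|g_k\|_*\|x_{k+1}-x_k\|\quad\text{for all }k.$$
*Then $\sum_k\|x_{k+1}-x_k\|\le\Lambda_d(\gamma)\operatorname{dist}(x_0,X_*)$.*

*(b) Let $x:[0,T)\to\mathbb R^d\setminus X_*$ be locally absolutely continuous, where $T\le\infty$. If $\langle\nabla f(x),\dot x\rangle\le-\gamma\|\nabla f(x)\|_*\|\dot x\|$ almost everywhere, then the curve has length at most $\Lambda_d(\gamma/2)\operatorname{dist}(x(0),X_*)$.*

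### 4.2 When the steps satisfy sufficient decrease and relative error conditions

**Theorem 4.5.** *Let $F:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper, closed and convex, with a nonempty set $X_*$ of minimizers. Let $F(x_0)<\infty$ and $\ell_k=\|x_{k+1}-x_k\|$. Suppose that, for some $a,b>0$ and all $k\geq0$,*
$$F(x_{k+1})+a\ell_k^2\le F(x_k),\tag{H1}$$
$$\|w_{k+1}\|\le b\ell_k\quad\text{for some }w_{k+1}\in\partial F(x_{k+1}).\tag{H2}$$
*Then $x_k$ converges to a minimizer. With $\gamma=\min\{1,a/(4b)\}$,*
$$\sum_k\ell_k\le2\ell_0+\Lambda_d(\gamma)\big(\operatorname{dist}(x_0,X_*)+2\ell_0\big).$$

Conditions (H1) and (H2) are those of Attouch et al. (2013). Their theorem also assumes the KL property and a convergent subsequence along which the values converge. For convex functions with a minimizer, neither assumption is needed.

**Corollary 4.6.** *For every method in Section 2, if the objective has a minimizer, then the iterates have finite length and converge to a minimizer.*

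### 4.3 Normalized steps are nearly shortest

**Lemma 4.7.** *(a) Under Assumption 4.2, $\langle g_k,u_k\rangle\ge\|g_k\|/\sqrt{\kappa_D}$.*

*(b) Let $F$ be convex and $0\ne w\in\partial F(x)$. In any norm, if $F(x^+)\le F(x)$, then*
$$\operatorname{dist}\big(x,\{F\le F(x^+)\}\big)\ge\frac{F(x)-F(x^+)}{\|w\|_*}.$$

Part (a) is the classical angle estimate on which the normalization argument of Fang et al. (2026) rests. Together with (5) and part (b), it puts Algorithm 1 in the following setting.

**Theorem 4.8.** *Fix any norm on $\mathbb R^d$ and $\gamma\in(0,1]$. Let $K_0\supseteq K_1\supseteq\cdots$ be a finite or infinite sequence of closed convex sets. Let $x_k\in K_k$ and numbers $\ell_k$ satisfy*
$$\|x_{k+1}-x_k\|\le\ell_k\le\gamma^{-1}\operatorname{dist}(x_k,K_{k+1}).\tag{7}$$

*(a) For every $n$, $\ \sum_{k<n}\ell_k\le\Gamma_d(\gamma)\max_{k\le n}\operatorname{dist}(x_k,K_n)$.*

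*(b) For every $z\in\bigcap_kK_k$, $\ \sum_k\ell_k\le\Lambda_d(\gamma)\|x_0-z\|$.*

### 4.4 An inequality for reflected convex functions

The support functions of the growing hulls obey Lindley's recursion from queueing theory. We state the key inequality for general affine increments, because this class absorbs the error made by discarding a thin direction.

**Lemma 4.9.** *Let $\Omega\subset\mathbb R^d$ be nonempty, compact and convex. Let $\varphi_0:\Omega\to[0,\infty)$ be convex and lower semicontinuous. Let $s_1,\dots,s_n$ be affine functions with $|s_k|\le\ell_k$ on $\Omega$, and define*
$$\varphi_k=(\varphi_{k-1}-s_k)_+,\qquad r_k=(s_k-\varphi_{k-1})_+ .$$
*If $\gamma\in(0,1]$ and $\max_\Omega r_k\ge\gamma\ell_k$ for every $k$, then*
$$\sum_{k=1}^n\ell_k\le\Gamma_d(\gamma)\max_\Omega\sum_{k=1}^nr_k .$$

Although the functions $r_k$ may peak at different points, one point collects a fixed fraction of the sum of their peaks, however large $n$ is.

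## 5. What Cannot Be Improved?

### 5.1 Finite dimension is necessary

**Example 5.1.** On $\ell^2$, with basis $e_0,e_1,\dots$, let
$$f(x)=\tfrac12\sum_{i\ge1}2^{-i}\langle x,e_i\rangle^2,\qquad x_0=\sum_{i\ge1}e_i/i .$$
Fix $\tau\in(0,1)$. Run (1) with
$$D_k=I+\tau(e_0q_k^{\top}+q_ke_0^{\top}),\qquad q_k=g_k/\|g_k\|.$$
Since $q_k\perp e_0$, the spectrum of $D_k$ lies in $[1-\tau,1+\tau]$, and $D_kg_k=g_k+\tau\|g_k\|e_0$. The coordinates $i\ge1$ follow plain gradient descent with unit step. As $f$ is $\frac12$-smooth, (5) holds with $c=3/4$.

For $2^{i-1}\le k<2^i$,
$$\|g_k\|\ge2^{-i}(1-2^{-i})^k/i\ge2^{-i}/(4i).$$
Hence $\sum_k\|g_k\|\ge\sum_i1/(8i)=\infty$, and $\langle x_k,e_0\rangle=-\tau\sum_{j<k}\|g_j\|\to-\infty$. The iterates do not even converge weakly. Truncating the example shows that the constant in Theorem 4.3 must depend on $d$.

### 5.2 The constant is at least exponential in $\sqrt{\kappa_D}$

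**Example 5.2.** In the plane, fix $n\geq1$ and let $\psi=\pi/(2n)$. Define
$$x_k=2^k(\cos k\psi,\sin k\psi),\qquad v_j=\big(\sin(j+1)\psi,\,-\cos(j+1)\psi\big),$$
and $f(x)=\sum_{j=0}^{n-1}t^j\langle v_j,x\rangle_+^2$ for $t>0$. This function is convex and smooth, and $0\in X_*$.

We have $\langle v_j,x_k\rangle=2^k\sin((j+1-k)\psi)$, which is nonpositive for $j<k\le n$. Therefore, for $k<n$ and as $t\to0$,
$$t^{-k}g_k\to2\langle v_k,x_k\rangle v_k,\qquad t^{-k}\big(f(x_k)-f(x_{k+1})\big)\to\langle v_k,x_k\rangle^2 .$$
Also $\langle v_k,x_{k+1}\rangle=0$, $\|x_k-x_{k+1}\|\le3\cdot2^k$ and $\sin\psi\ge1/n$. For small $t$, it follows that (5) holds with $c=1/4$ and that the angle $\chi$ between $g_k$ and $x_k-x_{k+1}$ has $\cos\chi\ge1/(4n)$.

With $s=\sin\chi$, the matrix $\operatorname{diag}(1+s,1-s)$ turns the vector $(\sqrt{1-s},\sqrt{1+s})$ through exactly the angle $\chi$. After an orthogonal change of basis and a scaling, each step therefore has the form (1), with condition number
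$$\frac{1+s}{1-s}\le\frac4{\cos^2\chi}\le64n^2 .$$
The length is at least $2^n-1$, although $\operatorname{dist}(x_0,X_*)\le1$.

**Remark 5.3.** Condition (5) cannot be weakened to monotonicity of $f(x_k)$. Exact line search can fail to converge even with $D_k=I$ (Bolte & Pauwels, 2022).

## 6. Discussion

### 6.1 Exact gradients are still important

Random preconditioners are covered by our theorems, but persistent gradient noise is not. Take $f(x)=\frac12\langle x,e_1\rangle^2$ in the plane spanned by $e_0,e_1$, with continuously distributed noise along $e_1$. Build $D_k$ as in Example 5.1 from the noisy gradient. Every normalized step then moves by $-\tau\eta_k/\sqrt{1+\tau^2}$ along $e_0$, so the iterates diverge whenever $\sum_k\eta_k=\infty$. This is a dependence-induced drift of the kind Fang et al. (2026) identify for clipping. Here it acts along $X_*$, where the gradient norm cannot detect it.

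### 6.2 Future work

Our constants grow very quickly with $d$, and we do not claim that this growth is sharp. We also leave open how fast the condition number may grow with $k$ before convergence fails.

## 7. Conclusion

In finite dimension, convexity and sufficient decrease force well-conditioned descent methods to converge along paths of finite length. No summability condition on the metric and no KL inequality is needed. Normalization removes the preconditioner from the analysis, and what remains is a property of nested convex sets.

## Appendix A. Proof of Lemma 4.9

We use John's theorem (1948): a compact convex subset of $\mathbb R^d$ with nonempty interior contains an ellipsoid whose dilation by the factor $d$ about its center contains the set.

Indices with $\ell_k=0$ change nothing, so we delete them. Each $\varphi_k$ is nonnegative, convex and lower semicontinuous, so all maxima below are attained. Put
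$$S_k=\sum_{i\le k}s_i,\qquad R_k=\sum_{i\le k}r_i,\qquad P_k=\sum_{i\le k}\ell_i .$$
Since $\varphi_k=\varphi_{k-1}-s_k+r_k$, we have $\varphi_k=\varphi_0-S_k+R_k$. Hence $r_k=(S_k-\varphi_0-R_{k-1})_+$, and
$$R_k=\max_{1\le j\le k}(S_j-\varphi_0)_+ .\tag{8}$$

We argue by induction on $d$, for all $\gamma$ at once. If $d=0$, then $\Omega$ is a point and $R_n\ge\gamma P_n$.

Let $d\ge1$. By (6), $\Gamma_d$ is nonincreasing in $\gamma$ and nondecreasing in $d$. If $\Omega$ has empty interior, it lies in a hyperplane and the induction hypothesis applies. Otherwise, since the statement is affine invariant, we may assume $\mathbb B\subseteq\Omega\subseteq d\,\mathbb B$, where $\mathbb B$ is the Euclidean unit ball. Each $s_i$ is then $\ell_i$-Lipschitz on $\mathbb R^d$. Set
$$G=\Gamma_{d-1}(\gamma/2)\ge\frac2\gamma,\qquad\delta=\frac1{2G},\qquad A_k=\{\nu\in\Omega:\varphi_0(\nu)\le P_k\}.$$

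Choose $\nu_i\in\Omega$ with $r_i(\nu_i)\ge\gamma\ell_i>0$. Then $R_i(\nu_i)>0$, so (8) gives $\varphi_0(\nu_i)<P_i$. Thus the compact convex set $A_k$ contains $\nu_1,\dots,\nu_k$. Call the index $k$ *thin* if
$$\operatorname{vol}A_k<(\delta/d^2)^d\operatorname{vol}\Omega ,$$
and *thick* otherwise.

**Step 1: if $k$ is thin, then $\max R_k\ge2\delta P_k$.**

We have $\operatorname{vol}A_k<(\delta/d)^d\operatorname{vol}\mathbb B$. If $A_k$ has interior, its John ellipsoid therefore has a semiaxis shorter than $\delta/d$. So $A_k$ lies within distance $\delta$ of a hyperplane. The same is trivially true if $A_k$ has no interior.

Let $\pi$ be the orthogonal projection onto this hyperplane. On $\Omega'=\pi(A_k)$, define
$$\varphi_0'(w)=\min\{\varphi_0(\nu):\nu\in A_k,\ \pi\nu=w\},\qquad s_i'(w)=s_i(w)+\delta\ell_i\quad(i\le k).$$
The function $\varphi'_0$ is nonnegative and convex. It is lower semicontinuous because its sublevel sets are projections of compact sets. For $\nu\in A_k$,
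$$s_i(\nu)\le s_i'(\pi\nu)\le s_i(\nu)+2\delta\ell_i .\tag{9}$$
In particular, $|s_i'|\le2\ell_i$ on $\Omega'$.

Define $\varphi_i',r_i',S_i'$ from these data by the same formulas as before. The left inequality in (9) and induction on $i$ give $\varphi_i'(\pi\nu)\le\varphi_i(\nu)$ for $\nu\in A_k$. Consequently,
$$r_i'(\pi\nu_i)\ge r_i(\nu_i)\ge(\gamma/2)(2\ell_i).$$
The primed system thus satisfies the hypotheses in dimension $d-1$, with lengths $2\ell_i$ and parameter $\gamma/2$. By the induction hypothesis and (8), there are $w\in\Omega'$ and $j\le k$ with
$$S_j'(w)-\varphi_0'(w)\ge2P_k/G=4\delta P_k .$$
Take $\nu\in A_k$ with $\pi\nu=w$ and $\varphi_0(\nu)=\varphi_0'(w)$. The right inequality in (9) gives $S_j(\nu)-\varphi_0(\nu)\ge2\delta P_k$. Step 1 now follows from (8).

**Step 2: if $k$ is the first thick index, then**
$$\frac1{\operatorname{vol}\Omega}\int_\Omega R_k\ \ge\ \frac{\delta^{2d+1}}{2(6d^2)^d}\,P_k .\tag{10}$$

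Step 1 gives $\max R_k\ge2\delta P_{k-1}$; for $k=1$ this is trivial. Also $\max R_k\ge\gamma\ell_k\ge2\delta\ell_k$. Averaging these bounds gives $\max R_k\ge\delta P_k$.

By (8), there are $j\le k$ and $\bar\nu\in\Omega$ such that the concave function $\Psi=S_j-\varphi_0$ satisfies $\Psi(\bar\nu)\ge\delta P_k$. On $A_k$ we have $\Psi\ge-2P_k$. Let $t=\delta/6$. On the subset $(1-t)\bar\nu+tA_k$ of $\Omega$, concavity gives
$$R_k\ge\Psi\ge\big((1-t)\delta-2t\big)P_k\ge\delta P_k/2 .$$
This subset has volume at least $(\delta/6)^d(\delta/d^2)^d\operatorname{vol}\Omega$. Since $R_k\ge0$ everywhere, (10) follows.

**Step 3: summing over windows.**

End the first window at the first thick index $k$. Restart the construction with initial function $\varphi_k$ and increments $s_{k+1},\dots,s_n$. The restarted system satisfies the same hypotheses and produces the same functions $r_i$.

Repeating this splits $\{1,\dots,n\}$ into windows to which Step 2 applies, followed by at most one window whose indices are all thin. Adding (10) over the former windows bounds the sum of their $\ell_i$ by
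$$2(6d^2)^d\delta^{-(2d+1)}\,\frac1{\operatorname{vol}\Omega}\int_\Omega R_n\ \le\ 2(6d^2)^d(2G)^{2d+1}\max R_n .$$
By Step 1, the last window contributes at most $G\max R_n$. The total is at most $\Gamma_d(\gamma)\max R_n$. ∎

## Appendix B. Proof of Theorem 4.8

**Part (a).** Let $Z\subseteq K_n$ be the convex hull of nearest points in $K_n$ to $x_0,\dots,x_n$. Then $x_n\in Z$, and $\operatorname{dist}(x_k,Z)=\operatorname{dist}(x_k,K_n)$ for $k\le n$.

Reverse time by setting $y_i=x_{n-i}$, and let
$$Z_i=\operatorname{conv}\big(Z\cup\{y_0,\dots,y_i\}\big)\subseteq K_{n-i}.$$
Take $\Omega$ to be the unit ball of the dual norm, and define
$$\varphi_i(\nu)=\max_{z\in Z_i}\langle\nu,z-y_i\rangle,\qquad s_i(\nu)=\langle\nu,y_i-y_{i-1}\rangle .$$
Then $\varphi_0\ge0$, $\varphi_i=(\varphi_{i-1}-s_i)_+$ and $|s_i|\le\ell_{n-i}$ on $\Omega$.

For compact convex $C$, duality gives $\operatorname{dist}(y,C)=\max_{\nu\in\Omega}\min_{z\in C}\langle\nu,y-z\rangle$. Hence, by (7),
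$$\max_\Omega(s_i-\varphi_{i-1})=\operatorname{dist}(y_i,Z_{i-1})\ge\operatorname{dist}(x_{n-i},K_{n-i+1})\ge\gamma\ell_{n-i}.$$
The same formula gives $\max_\Omega(S_j-\varphi_0)=\operatorname{dist}(y_j,Z)$. Lemma 4.9 and (8) prove (a).

**Part (b).** Translate so that $z=0$. If $x_0=0$, then (7) forces every $\ell_k$ to vanish. Otherwise put
$$\Gamma=\Gamma_d(\gamma),\qquad\rho_i=(2\Gamma)^i\|x_0\|,\qquad N=\lfloor(1+4\Gamma)^d\rfloor+1 .$$
We claim that $\|x_k\|<\rho_N$ for all $k$.

Suppose not. For $1\le i\le N$, let $t_i$ be the first index with $\|x_{t_i}\|\ge\rho_i$. The length up to $t_i$ is at least $\rho_i-\rho_0\ge\rho_i/2$. By (a), there is $k_i\le t_i$ with
$$\operatorname{dist}(x_{k_i},K_{t_i})\ge\rho_i/(2\Gamma)=\rho_{i-1}.\tag{11}$$
Since $x_{t_i}\in K_{t_i}$, we have $k_i<t_i$. Since $0\in K_{t_i}$, we obtain $\rho_{i-1}\le\|x_{k_i}\|<\rho_i$.

Let $q_i=x_{k_i}/\|x_{k_i}\|$. For $j>i$ we have $\|x_{k_j}\|\ge\rho_i$, so $k_j\ge t_i$. The segment $[0,x_{k_j}]$ therefore lies in $K_{t_i}$, and it contains the point $\|x_{k_i}\|q_j$. By (11),
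$$\|q_i-q_j\|\ge\rho_{i-1}/\|x_{k_i}\|>1/(2\Gamma).$$
The $N$ balls of radius $1/(4\Gamma)$ about the $q_i$ are disjoint and lie in the ball of radius $1+1/(4\Gamma)$ about the origin. Comparing volumes gives $N\le(1+4\Gamma)^d$, a contradiction.

The claim gives $\operatorname{dist}(x_k,K_n)<\rho_N$ for all $k$ and $n$. By (a), every partial sum of the $\ell_k$ is at most $\Gamma\rho_N\le\Lambda_d(\gamma)\|x_0\|$. ∎

## Appendix C. Remaining Proofs of Section 4

### C.1 Proof of Lemma 4.7

Let $m$ and $M$ be the smallest and largest eigenvalues of $D_k$. Then $\|D_kg_k\|^2\le M\langle g_k,D_kg_k\rangle$, so
$$\langle g_k,u_k\rangle\ge\sqrt{\langle g_k,D_kg_k\rangle/M}\ge\sqrt{m/M}\,\|g_k\|.$$
This proves (a). For (b), every $y$ with $F(y)\le F(x^+)$ satisfies
$$F(x)-F(x^+)\le F(x)-F(y)\le\langle w,x-y\rangle\le\|w\|_*\|x-y\|.\qquad∎$$

### C.2 Proof of Theorem 4.4

For (a), take $K_k=\{f\le f(x_k)\}$ and $\ell_k=\|x_{k+1}-x_k\|$. These sets are nested and contain $X_*$. Lemma 4.7(b) gives (7) when $g_k\ne0$, and (7) is trivial when $g_k=0$. Apply Theorem 4.8(b) with $z$ a minimizer nearest to $x_0$.

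For (b), fix $T'<T$. The function $\|\nabla f(x(t))\|_*$ is continuous and positive on $[0,T']$. Choose a finite partition $(t_k)$ so that, on each piece, this function is at least half its value at the left endpoint. Let $\ell_k$ be the arc length of the $k$-th piece. Integration gives
$$f(x(t_k))-f(x(t_{k+1}))\ge(\gamma/2)\|\nabla f(x(t_k))\|_*\,\ell_k .$$
Apply Lemma 4.7(b) and Theorem 4.8(b) as before, and let $T'\uparrow T$. ∎

### C.3 Proof of Theorem 4.3

The line search terminates because $\langle g_k,u_k\rangle>0$ and $c<1$. By (5) and Lemma 4.7(a), Theorem 4.4(a) applies with $\gamma=c/\sqrt{\kappa_D}$, starting from any index. This proves the length bound, so $x_k$ converges to some $x_\infty$.

If some $g_k=0$, we are done. Otherwise $\eta_k=\|x_{k+1}-x_k\|\to0$, so the trial step $2\eta_k$ was rejected for all large $k$. The mean value theorem gives a point $\xi_k$ within $2\eta_k$ of $x_k$ such that $\langle\nabla f(\xi_k),u_k\rangle<c\langle g_k,u_k\rangle$. Hence
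$$(1-c)\|g_k\|/\sqrt{\kappa_D}\le\|g_k-\nabla f(\xi_k)\|.$$
A differentiable convex function has a continuous gradient, so the right side tends to zero. Thus $\nabla f(x_\infty)=0$. ∎

### C.4 Proof of Theorem 4.5

Call $k\ge1$ *good* if $\ell_k>\ell_{k-1}/2$, and list the good indices as $k_0<k_1<\cdots$. At every other index $k\geq1$, the step length at least halves. The path before $k_0$ therefore has length at most $2\ell_0$; if there is no good index, this bounds the whole path. Likewise, the path from $k_i$ to $k_{i+1}$ has length at most $2\ell_{k_i}$.

Set $y_i=x_{k_i}$. If there is a last good index $k_i$, the remaining path has length at most $2\ell_{k_i}$, and we let $y_{i+1}$ be its limit. In all cases, monotonicity of the values and lower semicontinuity give $F(y_{i+1})\le F(x_{k_i+1})$.

Let $k=k_i$. Since $\ell_k>0$, (H1) shows that $x_k$ is not a minimizer, so $w_k\ne0$. By (H2), $\|w_k\|\le b\ell_{k-1}\le2b\ell_k$. Lemma 4.7(b) now gives
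$$\operatorname{dist}\big(y_i,\{F\le F(y_{i+1})\}\big)\ge\frac{a\ell_k^2}{2b\ell_k}\ge\gamma\cdot2\ell_{k_i}.$$
Thus the points $y_i$, their sublevel sets and the numbers $2\ell_{k_i}$ satisfy (7). Theorem 4.8(b) yields
$$\sum_i2\ell_{k_i}\le\Lambda_d(\gamma)\operatorname{dist}(y_0,X_*)\le\Lambda_d(\gamma)\big(\operatorname{dist}(x_0,X_*)+2\ell_0\big).$$
This proves the length bound. Finally, $x_k\to x_\infty$ and $w_k\to0$. The graph of $\partial F$ is closed, so $0\in\partial F(x_\infty)$. ∎

### C.5 Proof of Corollary 4.6

Write $\Delta_k=x_{k+1}-x_k$ and $\ell_k=\|\Delta_k\|$.

**Momentum methods.** As in Fang et al. (2026), track the error $\varepsilon_k=m_k-g_k$. It satisfies
$$\varepsilon_{k+1}=\theta(\varepsilon_k+g_k-g_{k+1}).\tag{12}$$
Convexity of the square gives
$$\|\varepsilon_{k+1}\|^2\le\theta\|\varepsilon_k\|^2+\frac{L^2\ell_k^2}{1-\theta}.$$
Smoothness and $\langle m_k,\Delta_k\rangle\le-\ell_k^2/M_D$ give
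$$f(x_{k+1})\le f(x_k)-\Big(\frac1{M_D}-\frac L2\Big)\ell_k^2+\|\varepsilon_k\|\ell_k .$$
Consider the convex function $F(x,\varepsilon)=f(x)+\|\varepsilon\|^2/L$ on $\mathbb R^{2d}$, and let $z_k=(x_k,\varepsilon_k)$. Using
$$\|\varepsilon_k\|\ell_k\le\frac{1-\theta}{2L}\|\varepsilon_k\|^2+\frac L{2(1-\theta)}\ell_k^2,$$
we obtain
$$F(z_{k+1})\le F(z_k)-\Big(\frac1{M_D}-\frac{2L}{1-\theta}\Big)\ell_k^2-\frac{1-\theta}{2L}\|\varepsilon_k\|^2 .\tag{13}$$

By (12), $\varepsilon_{k+1}-\varepsilon_k$ differs from $-(1-\theta)\varepsilon_k$ by at most $L\ell_k$. Hence $\|z_{k+1}-z_k\|$ is bounded above and below by positive constant multiples of $\ell_k+\|\varepsilon_k\|$. So (13) implies (H1). The bounds
$$\|g_{k+1}\|\le(L+1/m_D)\ell_k+\|\varepsilon_k\|,\qquad\|\varepsilon_{k+1}\|\le\|\varepsilon_k\|+L\ell_k$$
imply (H2). The minimizers of $F$ are $X_*\times\{0\}$, and Theorem 4.5 applies.

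**RMSProp and Adam.** Here $D_k\preceq(\eta/\sqrt{\epsilon_0})I$, and (13) uses only this upper bound. So $f(x_k)$ is bounded. Since $\|g_k\|^2\le2L(f(x_k)-\min f)$, the vectors $v_k$ are bounded as well. This gives a uniform lower bound $m_D>0$, and the previous case applies.

**Cyclic block methods.** Let $x_k$ be the point at the start of cycle $k$, and let $y_{k,i}$ be the point at which block $i$ is updated. Optimality in (3) means
$$-\nabla_if(y_{k,i})-B_{k,i}\Delta_k^i\in\partial h_i(x_{k+1}^i).$$
By convexity of $h_i$ and smoothness in block $i$, this update lowers $F$ by at least
$$\langle\Delta_k^i,B_{k,i}\Delta_k^i\rangle-\tfrac{L_i}2\|\Delta_k^i\|^2\ge a\|\Delta_k^i\|^2 .$$
Summing over the blocks gives (H1).

The vector with blocks $\nabla_if(x_{k+1})-\nabla_if(y_{k,i})-B_{k,i}\Delta_k^i$ belongs to $\partial F(x_{k+1})$. Since $\|x_{k+1}-y_{k,i}\|\le\ell_k$, its norm is at most $(\sqrt p\,L+M)\ell_k$. This is (H2), so Theorem 4.5 applies. The path through the intermediate points is at most $\sqrt p$ times longer.

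**Steepest descent in a norm.** The step (4) satisfies $\ell_k=\|g_k\|_*/L$ and
$$f(x_k)-f(x_{k+1})\ge\frac{\|g_k\|_*^2}{2L}=\tfrac12\|g_k\|_*\ell_k .$$
Theorem 4.4(a) applies with $\gamma=1/2$. Since $\|g_k\|_*=L\ell_k\to0$, the limit is a minimizer. ∎
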